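# Powers of the GMM Kernel and Fractional Consistent Weighted Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the "generalized min-max (GMM)" kernel to a power $\gamma>0$ is a direct way to give it a bandwidth. For integer $\gamma$, the resulting kernel is linearized by concatenating $\gamma$ samples of "generalized consistent weighted sampling (GCWS)". We ask whether one can take a *fractional* number of samples.

We answer this for every exponent and every dimension $D$. On $\mathbb{R}^D$, three statements are equivalent: $GMM^\gamma$ is positive definite; $GMM^\gamma$ is exactly the collision probability of a hash function; $\gamma$ is an integer or $\gamma\ge D-1$.

The positive result comes from an explicit algorithm, "fractional consistent weighted sampling (FCWS)". It draws $\lfloor\gamma\rfloor$ consistent samples and uses their positions to decide how long to wait for one more. For each excluded exponent, we exhibit $2^{\lceil\gamma\rceil+1}$ nonnegative vectors with an indefinite kernel matrix.

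## 1 Introduction

Every positive power of the RBF kernel is again a kernel, and choosing the power is the same as choosing the bandwidth. Li [8] proposed the GMM kernel as a parameter-free competitor and derived its positive definiteness from a hashing method. This paper determines which powers of the GMM kernel keep these two properties.

We call a similarity $K$ *positive definite* if all its kernel matrices are positive semidefinite. We call it *hashable* if there is a random function $h$ with $\mathbf{Pr}\{h(u)=h(v)\}=K(u,v)$ for all $u,v$ [1]. A hashable similarity is positive definite, because its kernel matrices are averages of the 0/1 matrices of partitions. It also has random features with one nonzero per sample, and it supports hashing-based density estimation (see, e.g., [5]).

### 1.1 Data Transformation and the GMM Kernel

All data vectors are assumed to be nonzero. For $u\in\mathbb{R}^D$, put $\tilde u_{2i-1}=\max(u_i,0)$ and $\tilde u_{2i}=\max(-u_i,0)$. The kernel of [8] is

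$$GMM(u,v)=\frac{\sum_{i=1}^{2D}\min(\tilde u_i,\tilde v_i)}{\sum_{i=1}^{2D}\max(\tilde u_i,\tilde v_i)}.$$

On nonnegative data this is the min-max, or weighted Jaccard, similarity. GCWS hashes it by applying consistent weighted sampling [6, 10] to $\tilde u$.

### 1.2 Powers of the GMM Kernel

The power $GMM^\gamma$ was introduced in [9] as the "$\gamma$GMM kernel" and tuned there over real values of $\gamma$. Our main result says when it is a kernel and when it can be hashed.

**Theorem 1.** *Let $D\ge1$ and $\gamma>0$. The following are equivalent.*

1. *$\gamma$ is an integer or $\gamma\ge D-1$.*
2. *$GMM^\gamma$ is hashable on $\mathbb{R}^D$.*
3. *$GMM^\gamma$ is positive definite on $\mathbb{R}^D$.*
4. *$GMM^\gamma$ is positive definite on the nonnegative vectors of $\mathbb{R}^D$.*

Two general theorems come closest to this statement. FitzGerald and Horn [4] proved that the entrywise power $\gamma>0$ preserves positive semidefiniteness of all $N\times N$ matrices with nonnegative entries exactly when $\gamma$ is an integer or $\gamma\ge N-2$. That threshold grows with the number of data points, so it certifies no fractional power on an infinite domain.

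Chierichetti and Kumar [2] proved that the functions which preserve hashability of *every* similarity are, up to scaling, the probability generating functions. Among powers, this leaves only the integers. A fractional hash must therefore use more about GCWS than its collision probability. To our knowledge, no exact hash was known for any non-integer $\gamma$ when $D\ge2$.

The value $D-1$ is also where non-integer powers $(x_1+\dots+x_D)^\gamma$ become distribution functions of positive measures on the orthant, a threshold familiar from Archimedean copulas [11]. This suggests the condition for positive definiteness. Most of our work goes into constructing a hash all the way down to that threshold.

### 1.3 Consistent Sampling with Darts

We use the "dart" description of consistent weighted sampling [1, 12], in the Poisson form of Christiani [3]. Take $2D$ *rays* $R_i=\{i\}\times(0,\infty)$ and represent $u$ by the set

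$$A(u)=\bigcup_{i=1}^{2D}\{i\}\times(0,\tilde u_i].$$

The two rays of one coordinate are called *opposite*, and $A(u)$ never meets both. Write $|C|$ for the total length of a set $C$. For a pair $u,v$, define $w$, $U$ and $\Delta$ by

$$A(w)=A(u)\cap A(v),\qquad U=A(u)\cup A(v),\qquad \Delta=U\setminus A(w).$$

Then $GMM(u,v)=\|w\|_1/(\|w\|_1+|\Delta|)$.

The *darts* are the points (ray, height, time) of a unit-rate Poisson process on $(\bigcup_i R_i)\times(0,\infty)$, shared by all data vectors. One dart is *below* another if it is on the same ray at a smaller height. Let $T(C)$ be the time of the first dart in $C$, with $T(\emptyset)=\infty$.

Suppose $w\neq0$, and let $T_n$ be the time of the $n$-th dart in $A(w)$. The sets $A(u)$ and $A(v)$ have the same first $n$ darts exactly when $T(\Delta)>T_n$. Since $\|w\|_1T_n\sim Gamma(n,1)$, this event has probability $E\,e^{-|\Delta|T_n}=GMM(u,v)^n$.

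We will replace $T_n$ by a time with a $Gamma(\gamma,1)$ law on the same scale. The difficulty is that $u$ and $v$ must arrive at the same time, although neither of them knows $\|w\|_1$.

## 2 Fractional Consistent Weighted Sampling (FCWS)

In this section $D\ge2$ and $\gamma=n+\delta$, where $n\ge1$ is an integer and $0<\delta<1$. The algorithm has three ingredients.

**A random grid.** Independently of each other and of the darts, draw $\beta\sim Uniform(0,1)$ and $r>0$ with density

$$f(r)=\frac{\delta\sin\pi\delta}{\pi}\,\frac{r\,e^{r}}{(e^r-1)^{1+\delta}}.\tag{1}$$

The grid is $\{e^{r(j-\beta)}:j\in\mathbb{Z}\}$, shared by all data vectors. Ioffe [6] uses a grid of this kind for the weights, with a different law for $r$. Here it is applied to time.

Let $t^-$ be the largest grid point $\le t$, and let $t^+$ be the smallest grid point $>t$. Put $\infty^-=\infty$. Then $x^->t$ if and only if $x\ge t^+$. Almost surely, the darts have distinct times and heights and no dart time is a grid point. We assume this throughout.

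**A wheel.** Arrange the four rays of the last two coordinates in the cycle

$$+e_{D-1}\ \to\ +e_D\ \to\ -e_{D-1}\ \to\ -e_D\ \to\ +e_{D-1}.$$

Call these the *wheel rays*, and write $R'$ for the successor of $R$, so that $R''$ is opposite to $R$. If $A(u)$ meets two wheel rays, they have the form $R,R'$. We order the rays met by $A(u)$ by listing the non-wheel rays by index, followed by the wheel rays with $R$ before $R'$.

A set $\xi$ of darts is *open* if it consists of exactly $D-1$ darts, one in each of the coordinates $1,\dots,D-2$ and one on a wheel ray $R$. In that case we put $\ell(\xi)=R'$.

**A test region.** Let $\xi$ be a set of $n$ darts in $A(u)$. Scan the rays met by $\xi$ in order. From each, collect the segment strictly below the lowest dart of $\xi$ on that ray. Stop after the first ray that holds two or more darts of $\xi$. If $\xi$ is open, also collect $A(u)\cap\ell(\xi)$.

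The union of the collected segments is denoted by $B(\xi,u)$. It lies in $A(u)$ and contains no dart of $\xi$.

---

**Algorithm 1.** Fractional Consistent Weighted Sampling (FCWS).

**Input:** Data vector $u\in\mathbb{R}^D$.

1. Find the first darts $p_1,\dots,p_{n+1}$ in $A(u)$, with times $T_1<\dots<T_{n+1}$. Put $\xi=\{p_1,\dots,p_n\}$ and $B=B(\xi,u)$.
2. Set $\sigma\leftarrow\max\{T_n,\ T(B)^-\}$ and $\tau\leftarrow\min\{T_{n+1},\ \sigma\}$.
3. Let $S$ be the set of darts in $A(u)$ with time $\le\tau$.
4. (*Deletion, only if $n=D-1$.*) Suppose that $\tau=T_{n+1}$ and that the $D$ darts of $S$ lie on distinct rays. Two of these rays are wheel rays $R,R'$. Let $q$ be the dart of $S$ on $R'$. If $q\ne p_{n+1}$ and some dart with time $<\tau^+$ lies below $p_{n+1}$, remove $q$ from $S$.

**Output:** $h(u)=(S,\tau)$.

---

We write $\tau(u)$, $B(u)$, and so on when the input matters.

**Theorem 2.** *Let $w\ne0$. If $n\ge D-1$, or if $w$ has at most $n$ nonzero entries, then*

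$$\|w\|_1\,\tau(w)\sim Gamma(\gamma,1).$$

**Theorem 3.** *For any $u,v$ with $w\neq0$,*

$$\mathbf{Pr}\{h(u)=h(v)\}=\mathbf{Pr}\{T(\Delta)>\tau(w)\}.\tag{2}$$

*Under either hypothesis of Theorem 2, this probability equals $GMM(u,v)^\gamma$. If $w=0$, the hashes never collide.*

Theorem 2 rests on the fact that the fraction of $A(w)$ covered by $B(w)$ has a law that does not depend on $w$. When $n\ge D$, no $\xi$ is open, and the two events in (2) coincide.

The delicate range is $D-1<\gamma<D$. There the first $n$ darts always miss a coordinate, and $B$ may depend on $u$ through that coordinate. This destroys some collisions. The wheel confines the dependence to a single ray, and the deletion step creates new collisions with exactly the lost probability.

**Proof of Theorem 2:** We start with a lemma.

**Lemma.** *Place $n\ge m-1$ independent uniform points on a union of $m$ disjoint segments, with lengths $x_1,\dots,x_m\ge0$ and total length $x>0$. Scan the segments in order. An occupied segment contributes the height of its lowest point, and it ends the scan if it holds two or more points. An empty segment contributes $0$, except that the last segment, if reached and empty, contributes $x_m$. Then the total contribution $b$ satisfies $\mathbf{Pr}\{b\ge y\}=(1-y/x)^n$ for $0\le y\le x$.*

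To prove the lemma, let $\mu_n(y)$ be the volume of the ordered $n$-tuples with $b\ge y$, divided by $n!$. We show by induction on $m$ that

$$\mu_n(y)=(x-y)_+^n/n!\qquad\text{for all } x\ge0,\ y\ge0,\ n\ge m-1,$$

where $z_+^0$ means $1\{z\ge0\}$. The case $m=1$ is immediate.

For $m\ge2$, put $W=x-x_1$ and split according to whether the first segment holds $0$, $1$, or $j\ge2$ points. The induction hypothesis applies to the remaining segments with $n$ or $n-1$ points, so

$$\mu_n(y)=\frac{(W-y)_+^n}{n!}+\int_0^{x_1}\frac{\big(W-(y-a)_+\big)_+^{n-1}}{(n-1)!}\,da+\sum_{j=2}^n\frac{(x_1-y)_+^j\,W^{n-j}}{j!\,(n-j)!}.$$

If $y\ge x_1$, the sum vanishes and the integral equals $[(x-y)_+^n-(W-y)_+^n]/n!$. If $y<x_1$, the integral equals

$$\frac{W^n-(W-y)_+^n}{n!}+\frac{(x_1-y)W^{n-1}}{(n-1)!},$$

and the binomial theorem gives $\mu_n(y)=(W+x_1-y)^n/n!$. This proves the lemma.

Next we check that $|B(\xi,w)|=b$ for a suitable list of segments. Suppose first that $n\ge D-1$. Choose wheel rays $R,R'$ such that $A(w)$ meets no other wheel ray. Use $m=D$ segments: the parts of $A(w)$ in coordinates $1,\dots,D-2$, then on $R$, then on $R'$.

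The last segment is reached and empty exactly when $\xi$ is open with its wheel dart on $R$. In that case both scans collect all of $A(w)\cap R'$. If $\xi$ is open with its wheel dart on $R'$, then $\ell(\xi)=R''$ misses $A(w)$ and adds nothing. So the two scans always agree.

Now suppose that $n<D-1$ and that $w$ has $m\le n$ nonzero entries. Use its $m$ segments in scan order. No $\xi$ is open, and the last segment cannot be both reached and empty. Again the scans agree.

In both cases, for $n$ independent uniform points of $A(w)$, the ratio $|B|/\|w\|_1$ has density $n(1-y)^{n-1}$ on $(0,1)$.

We turn to the grid. Fix $t>0$. Given $r$, the variable $\log(t^+/t)$ is uniform on $(0,r)$. Its unconditional density is therefore

$$\int_x^\infty\frac{f(r)}{r}\,dr=\frac{\sin\pi\delta}{\pi}\,(e^x-1)^{-\delta},\qquad x>0.$$

Hence $\theta=t/t^+$ has density $\frac{\sin\pi\delta}{\pi}\theta^{\delta-1}(1-\theta)^{-\delta}$, which is the $Beta(\delta,1-\delta)$ density. The same calculation shows that (1) integrates to one.

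Let $G_a$ denote independent $Gamma(a,1)$ variables. By the beta-gamma identity, $\theta G_1$ has the law of $G_\delta$, so

$$E\,e^{-x/\theta}=\mathbf{Pr}\{G_\delta>x\}.$$

The event $\tau(w)>t$ occurs in two ways. Either $A(w)$ has received fewer than $n$ darts by time $t$, or it has received exactly $n$ and $B$ receives none during $(t,t^+)$. Given exactly $n$ darts, their locations are independent and uniform, and they are independent of the grid and of later darts. With $z=t\|w\|_1$, we obtain

$$
\begin{aligned}
\mathbf{Pr}\{\tau(w)>t\}
&=\mathbf{Pr}\{G_n>z\}+\frac{e^{-z}z^n}{n!}\int_0^1n(1-y)^{n-1}\,E\,e^{-zy(1/\theta-1)}\,dy\\
&=\mathbf{Pr}\{G_n>z\}+\int_0^z\frac{(z-x)^{n-1}e^{-(z-x)}}{(n-1)!}\,\mathbf{Pr}\{G_\delta>x\}\,dx\\
&=\mathbf{Pr}\{G_n+G_\delta>z\}.
\end{aligned}
$$

Since $G_n+G_\delta\sim Gamma(\gamma,1)$, Theorem 2 follows. $\Box$

**Proof of Theorem 3:** The output $h(u)$ contains at least one dart of $A(u)$, so a collision is impossible when $w=0$. Assume $w\ne0$. Let $h_0=(S,\tau)$ be the hash before the deletion step, and let $\mathcal I=\{T(\Delta)>\tau(w)\}$.

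*Step 1: the lost collisions.* We claim that $\{h_0(u)=h_0(v)\}=\mathcal I\setminus\mathcal L$, where, with $\xi=\xi(w)$,

$$\mathcal L=\mathcal I\cap\big\{\xi\text{ is open},\ \ \tau(w)=T_{n+1}(w),\ \ T(\Delta\cap\ell(\xi))<\tau(w)^+\big\}.$$

Both $\mathcal I$ and $h_0(u)=h_0(v)$ force $u,v,w$ to share $\xi$ and $T_n$, so assume that they do. The regions $B(u)$ and $B(v)$ can differ only along the single ray $\ell(\xi)$. After renaming $u$ and $v$ if necessary, $B(w)=B(u)\subseteq B(v)$. The difference is $\Delta\cap\ell(\xi)$ if $\xi$ is open, and is empty otherwise. In particular, $\sigma(w)=\sigma(u)\ge\sigma(v)$.

If $h_0(u)=h_0(v)$ with common time $\tau$, then $T(\Delta)>\tau$. The times $T_{n+1}(u)$ and $T_{n+1}(w)$ are then either equal or both larger than $\tau$. Hence $\tau(w)=\tau(u)=\tau$, and $\mathcal I$ holds.

Conversely, on $\mathcal I$ the times $T_{n+1}(u),T_{n+1}(v),T_{n+1}(w)$ either all equal $\tau(w)$ or all exceed it. Thus $\tau(u)=\tau(w)$ and $\tau(v)=\min\{\tau(w),\sigma(v)\}$. The two hashes $h_0$ differ exactly when $\sigma(v)<\tau(w)$, that is, when

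$$\xi\text{ is open},\qquad T_n<\tau(w),\qquad T(\Delta\cap\ell(\xi))^-<\tau(w).$$

Since $T(\Delta)>\tau(w)$, the last inequality prevents $\tau(w)$ from being a grid point. So $\tau(w)=T_{n+1}(w)$, and these conditions are equivalent to $\mathcal L$.

*Step 2: the gained collisions.* Deletion is determined by $h_0$ and the shared randomness, so it destroys no collision. Let

$$\mathcal G=\{h(u)=h(v),\ h_0(u)\ne h_0(v)\}.$$

Then

$$\mathbf{Pr}\{h(u)=h(v)\}=\mathbf{Pr}(\mathcal I)-\mathbf{Pr}(\mathcal L)+\mathbf{Pr}(\mathcal G).\tag{3}$$

If $n\ne D-1$, both $\mathcal L$ and $\mathcal G$ are empty. Assume $n=D-1$.

On $\mathcal G$, exactly one of the two vectors deletes a dart. Clearly at least one does. Suppose both do, with common output $(\eta,t)$. Then $\eta$ is open, and the deleted darts are the only darts up to time $t$ in $A(u)\cap\ell(\eta)$ and in $A(v)\cap\ell(\eta)$, respectively. These segments are nested, so the deleted darts are equal. This gives $h_0(u)=h_0(v)$, a contradiction.

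*Step 3: a common description.* Let $\eta$ be an open set of darts in $A(w)$, with latest dart $p$ at time $t$. Call a dart *visible* if its time is less than $t^+$. Among the visible darts outside $\eta$, let $q_1$ be the lowest on the ray of $p$, and let $q_2$ be the lowest on $\ell(\eta)$. Consider the following conditions, for $j=1,2$.

- **(a)** $q_1$ is below $p$, $q_2$ lies in $\Delta$, and no visible dart is below a dart of $\eta\setminus\{p\}$.
- **(b$_j$)** The darts in $U$ with time $\le t$ are exactly those of $\eta\cup\{q_j\}$.

We show that $\mathcal L$ holds if and only if some $\eta$ satisfies (a) and (b$_1$), and that $\mathcal G$ holds if and only if some $\eta$ satisfies (a) and (b$_2$).

*Suppose $\mathcal L$ holds.* Let $p=p_{n+1}(w)$ and $t=\tau(w)$. Since $\sigma(w)\ge t>T_n$, the region $B(w)$ contains no visible dart. It consists of $A(w)\cap\ell(\xi)$ and the segments below all darts of $\xi$.

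Because $\Delta$ meets $\ell(\xi)$, the set $A(w)$ misses the ray opposite to $\ell(\xi)$. Hence $p$ lies above a dart $q\in\xi$. Put $\eta=(\xi\setminus\{q\})\cup\{p\}$. This set is open, with $\ell(\eta)=\ell(\xi)$ and $q_1=q$. On the ray $\ell(\xi)$, the part in $A(w)$ has no visible dart and the adjacent part in $\Delta$ has one, so $q_2\in\Delta$. This gives (a), and $T(\Delta)>t$ gives (b$_1$).

*Suppose (a) and (b$_1$) hold.* Then $\xi(w)=(\eta\setminus\{p\})\cup\{q_1\}$ is open, and $B(w)$ contains no visible dart. Therefore $\tau(w)=T_{n+1}(w)=t<T(\Delta)$. The dart $q_2$ supplies the last condition in $\mathcal L$.

*Suppose $\mathcal G$ holds.* Say $v$ deletes $q$, and let $(\eta,t)$ be the common output. Then $\eta$ is open, lies in $A(w)$, and has latest dart $p=p_{n+1}(v)$ at time $t$. Up to time $t$, the set $A(u)$ receives exactly $\eta$, and $A(v)$ receives exactly $\eta\cup\{q\}$. In particular $q\in\Delta$.

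Since $\tau(v)=T_{n+1}(v)$, the region $B(v)$ contains no visible dart. It includes the segments below $q$ and below each dart of $\eta\setminus\{p\}$. Thus $q=q_2$. The deletion rule places $q_1$ below $p$. This gives (a) and (b$_2$).

*Suppose (a) and (b$_2$) hold.* Say $q_2\in A(v)\setminus A(u)$. Then $\xi(u)=\eta$ and $T_n(u)=t$. The visible dart $q_1$ lies in $B(u)$, so $\sigma(u)=t$ and $h(u)=(\eta,t)$.

For $v$ we have $\xi(v)=(\eta\setminus\{p\})\cup\{q_2\}$ and $T_{n+1}(v)=t$. Let $R$ be the wheel ray of $\eta$. If $\xi(v)$ is open, then $\ell(\xi(v))=R''$, which misses $A(v)$. So $B(v)$ consists only of the segments below the darts of $\xi(v)$, and it contains no visible dart. Therefore $h_0(v)=(\eta\cup\{q_2\},t)$. The dart $q_1$ triggers the deletion of $q_2$, so $\mathcal G$ holds.

*Step 4: loss equals gain.* In each description $\eta$ is unique. It consists of the first $n+1$ darts in $U$ with one dart removed. For $\mathcal L$ the removed dart is the lower of the two that share a ray, and for $\mathcal G$ it is the one in $\Delta$. Thus $\mathbf{Pr}(\mathcal L)$ and $\mathbf{Pr}(\mathcal G)$ are expected numbers of sets $\eta$.

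Condition on the grid. The multivariate Mecke equation [7, Chapter 4] states that, for a unit-rate Poisson process $\Pi$ and a measurable $\varphi\ge0$,

$$E\sum_{\eta\subset\Pi,\ \#\eta=n}\varphi(\eta,\Pi\setminus\eta)=\frac1{n!}\int E\,\varphi(\eta,\Pi)\,d\eta .$$

It therefore suffices to compare the two descriptions for a fixed $\eta$, with the other darts forming a unit-rate Poisson process.

Condition on the locations of the other visible darts. These determine $q_1$, $q_2$ and condition (a). The times of these darts are still independent and uniform on $(0,t^+)$. Under (a), the darts $q_1$ and $q_2$ both lie in $U$. If $U$ contains $N$ visible darts outside $\eta$, then (b$_1$) and (b$_2$) each have conditional probability

$$\frac{t}{t^+}\Big(1-\frac{t}{t^+}\Big)^{N-1}.$$

Hence $\mathbf{Pr}(\mathcal L)=\mathbf{Pr}(\mathcal G)$, and (3) gives (2).

Finally, $\tau(w)$ depends only on the grid and the darts in $A(w)$, so it is independent of $T(\Delta)$. Under either hypothesis of Theorem 2,

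$$\mathbf{Pr}(\mathcal I)=E\,e^{-|\Delta|\tau(w)}=\Big(1+\frac{|\Delta|}{\|w\|_1}\Big)^{-\gamma}=GMM(u,v)^\gamma.\qquad\Box$$

## 3 The Remaining Exponents Do Not Give Kernels

**Theorem 4.** *Let $0<\gamma<D-1$ be a non-integer, and put $d=\lceil\gamma\rceil+1\le D$. There are $2^d$ nonnegative vectors, supported on the first $d$ coordinates, whose $GMM^\gamma$ matrix has a negative eigenvalue.*

For example, take $\gamma=1/2$ and the vectors $(10,0)$, $(10,1)$, $(0,10)$, $(1,10)$. The coefficients $(1,-1,1,-1)$ give the quadratic form

$$4-4\sqrt{10/11}-4\sqrt{1/20}+2\sqrt{1/10}\approx-0.076.$$

As in [4], the general argument uses a small perturbation to expose the fractional power.

**Proof of Theorem 4:** Write $K=GMM^\gamma$ and let $0<\epsilon<1$. For $I\subseteq\{1,\dots,d\}\setminus\{1\}$ and $J\subseteq\{1,\dots,d\}\setminus\{2\}$, put

$$u_I=e_1+\epsilon\sum_{i\in I}e_i,\qquad v_J=e_2+\epsilon\sum_{j\in J}e_j.$$

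Define

$$Q_{uv}=\sum_{I,J}(-1)^{\#I+\#J}K(u_I,v_J),$$

and define $Q_{uu}$ and $Q_{vv}$ in the same way. By symmetry $Q_{uu}=Q_{vv}$. A positive semidefinite kernel matrix would therefore give $|Q_{uv}|\le Q_{uu}$.

Let $F(x,y)=(x/y)^\gamma$, and let $X$ and $Y$ shift its first and second arguments by $\epsilon$. We have

$$K(u_I,u_{I'})=F\big(1+\epsilon\,\#(I\cap I'),\ 1+\epsilon\,\#(I\cup I')\big).$$

Summing one coordinate at a time gives

$$Q_{uu}=(1-2Y+XY)^{d-1}F(1,1)=\big[(1-Y)-Y(1-X)\big]^{d-1}F(1,1).$$

This is a sum of finite differences of order $d-1$ of a function that is smooth near $(1,1)$. Hence $Q_{uu}=O(\epsilon^{d-1})$.

For the pair $u_I,v_J$, the sum of maxima is $2+O(\epsilon)$. The sum of minima is $\epsilon N$, where

$$N=1\{2\in I\}+1\{1\in J\}+\#(I\cap J).$$

Since $\sum_{I,J}(-1)^{\#I+\#J}x^N=(1-x)^2(x-1)^{d-2}=(x-1)^d$, we get

$$Q_{uv}=(\epsilon/2)^\gamma\,\big(c+O(\epsilon)\big),\qquad c=\sum_{j=0}^d(-1)^{d-j}\binom dj j^\gamma .$$

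The function $x^\gamma$ is continuous on $[0,d]$ and smooth in the interior. The mean value theorem for finite differences gives

$$c=\gamma(\gamma-1)\cdots(\gamma-d+1)\,\zeta^{\gamma-d}\quad\text{for some }\zeta\in(0,d).$$

This is nonzero because $\gamma$ is not an integer. As $\gamma<d-1$, we have $|Q_{uv}|>Q_{uu}$ for all small $\epsilon$. $\Box$

**Proof of Theorem 1:** Assume statement 1. If $\gamma$ is an integer, concatenate $\gamma$ independent GCWS samples. If $D=1$, apply GCWS to $\mathrm{sign}(u)|u|^\gamma$. Otherwise $\lfloor\gamma\rfloor\ge D-1\ge1$, and Theorem 3 applies. This proves $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate, and Theorem 4 gives $4\Rightarrow1$. $\Box$

## 4 Hashing for Linearizing Powers of the GMM Kernel

Let $K=GMM^\gamma$ with $\gamma$ as in Theorem 1. The fraction of collisions among $k$ independent hashes is an unbiased estimate of $K$, with variance $K(1-K)/k$. To obtain features of fixed length, map each hash value independently to $b$ random bits and use a one-hot code. The resulting vectors have $k$ nonzeros, and their normalized inner product has mean $2^{-b}+(1-2^{-b})K$.

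**Cost:** One FCWS sample uses the first $\lceil\gamma\rceil$ darts in $A(u)$ and at most two further first-dart queries, one for $B$ and one for the deletion test. Darts can be generated on demand from a shared seed, as in [3].

**Sparse data:** Suppose every data vector has at most $s\le D$ nonzero entries. Theorems 2 and 3 show that FCWS is exact for every non-integer $\gamma>s$, whatever the dimension. Theorem 4 excludes every non-integer $\gamma<s-1$. For this restricted domain with $D>s$, we do not decide the interval $s-1<\gamma<s$.

**Tuned kernels:** The "$p\gamma$GMM kernel" of [9] is $GMM^\gamma$ composed with the bijection $u_i\mapsto\mathrm{sign}(u_i)|u_i|^p$. Theorem 1 therefore applies to it for every $p>0$.

Table 1 applies Theorem 1 to some of the best exponents reported in [9] for the $\gamma$GMM kernel. Of the 57 exponents reported there, 9 are integers and 2 are non-integers above the threshold. The other 46 are non-integers below it.

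**Table 1.** Tuned exponents from [9] and the status of $GMM^\gamma$ on $\mathbb{R}^D$.

| Dataset | $D$ | $\gamma$ | Positive definite | Exact hash |
|---|---:|---:|---|---|
| Car | 6 | 6 | yes | concatenated GCWS |
| SkinSeg10k | 3 | 8.5 | yes | FCWS |
| PIMA | 8 | 9.5 | yes | FCWS |
| Satimage | 36 | 9.5 | no | none exists |
| M-Rotate | 784 | 2.1 | no | none exists |
| Dexter | 19999 | 0.2 | no | none exists |

These statements concern the function on all of $\mathbb{R}^D$. The matrix of a particular dataset may still be positive semidefinite, and we have run no experiments on these datasets.

## 5 Conclusion

For powers of the GMM kernel on $\mathbb{R}^D$, positive definiteness and hashability are the same property. Both hold exactly for the positive integers and for all positive $\gamma\ge D-1$. Below the threshold, a fractional power has no unbiased inner-product linearization, whether by hashing or by any other feature map. Above it, FCWS provides an exact hash for every real exponent, on data with both positive and negative entries.
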